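# Bayes Security: A Little Goes a Long Way

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes security measures how hard it is to tell apart the two most vulnerable inputs of a mechanism. Against unbounded adversaries, a $\beta$-secure mechanism composes at least as well as one that erases its input with probability $\beta$. Against efficient adversaries, the standard argument for this rule needs binary inputs. For long, correlated inputs it gives nothing once $\beta\le 1/2$.

We remove this barrier. We show that i) *every* $n$-out-of-$n$ secret sharing scheme turns computational Bayes security $\beta$, even inverse-polynomial, into full security with $n=\mathrm{polylog}(\lambda)/\beta$ shares; ii) schemes with independent shares, such as Shamir's over any field, achieve the erasure channel's threshold and error exponent up to constant factors; and iii) for a fixed number of mechanisms, the erasure rule holds up to an arbitrarily small additive error under every correlation of the inputs. None of the bounds or reductions depends on the length of the shares, and the schemes need not be leakage-resilient.

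## I. Introduction

A common way to strengthen a weak mechanism is to split the secret into shares and protect each share with a separate copy of the mechanism. The designer then needs a metric that can be evaluated on one copy and that predicts the security of the whole system.

Chatzikokolakis, Cherubin, Palamidessi and Troncoso [1] study a natural candidate, the *Bayes security* $\beta^*$. They show that it is one minus the largest total variation distance between two rows of the channel, they interpret it as an IND-CPA game, and they bound its degradation under composition. Their adversary is unbounded. We ask when composition *improves* Bayes security, against the efficient adversaries for which IND-CPA games are normally stated.

**Unbounded adversaries.** Here the answer is known. However the shares are correlated, $\beta$-secure channels hide a bit at least as well as independent erasures of probability $\beta$ [2]. Hence any $\beta>0$ is amplified by any $n$-out-of-$n$ scheme.

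**Bounded adversaries.** The output of a weak cipher or commitment may determine its input, so its security is only computational. The hardcore lemma [3]–[5] gives, for each *pair* of inputs, events of probability $\beta$ on which the two outputs are indistinguishable. For binary shares this event is an erasure. For long shares there are exponentially many pairs, and their events may be unrelated.

One remedy compares all inputs with a reference input. This doubles the advantage, and is useless for $\beta\le1/2$. Another remedy builds a special, leakage-resilient sharing scheme [12]. That is not possible when the shares are given to us, for instance as the views of the parties in an existing protocol.

**Computational Bayes security.** We show that the pairwise events suffice, although they need not be consistent. Our contributions are as follows.

- ✓ We prove an amplification theorem for arbitrary secret sharing schemes. It covers inverse-polynomial $\beta$ and has polynomial security loss. It implies that Bayes security *characterizes* the channels that every scheme amplifies (Section III).
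- ✓ For independent shares, we obtain the optimal threshold and error exponent up to constants (Section IV-A).
- ✓ For a fixed number of channels, we recover the erasure rule itself (Section IV-B).

All proofs are in the appendix.

## II. Preliminaries

A *system* consists of channels $\mathcal C^1,\dots,\mathcal C^n$ and two distributions $P^0,P^1$ on $\mathbb S_1\times\dots\times\mathbb S_n$. Each $\mathbb S_i$ is a finite set of any size. The row $\mathcal C^i_a$ is the output distribution of the $i$-th channel on input $a$. Outputs are bit strings, and the channels need not be efficient.

**Adversarial Goal.** The adversary $D$ plays the following game.

1. The challenger takes a bit $b$ and draws shares $x\sim P^b$.
2. It draws $o_i\sim\mathcal C^i_{x_i}$ independently for all $i$.
3. $D$ receives $(o_1,\dots,o_n)$ and guesses $b$.

Bayes security is a minimum over pairs of secrets, so larger secrets are covered by applying our results to each pair.

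**Adversarial Models.** $D$ is a Boolean circuit of size $t\ge1$. Fixing inputs and negating the output are free. We write $\mathsf{Adv}_t(U,V)$ for the largest difference between the acceptance probabilities of such a circuit on distributions $U$ and $V$. Without arguments, $\mathsf{Adv}_t$ refers to the outputs of the game for $b=0$ and $b=1$. The *computational Bayes security* of a channel is
$$\beta^*_t(\mathcal C)=1-\max_{a,a'}\mathsf{Adv}_t(\mathcal C_a,\mathcal C_{a'}).$$
For $t=\infty$ this is the metric of [1].

In asymptotic statements, everything is indexed by a security parameter $\lambda$. Channels are *computationally $\beta$-secure* if, for every polynomial $t$ and all large $\lambda$, they all satisfy $\beta^*_t\ge\beta$. A system is *secure* if $\mathsf{Adv}_t$ is negligible for every polynomial $t$.

**Sharing schemes.** A set $A\subseteq[n]$ is *hiding* if $P^0$ and $P^1$ have the same marginal on its complement $\bar A$. A *$k$-sharing* is a pair $P^0,P^1$ for which every set of size $k\ge1$ is hiding. Thus every $n$-out-of-$n$ scheme is a $1$-sharing.

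A $k$-sharing is *independent* if, on any $n-k$ coordinates, both distributions agree with one fixed product distribution. This is a much stronger requirement [14].

**Table I: Notation**

| Symbol | Description |
|---|---|
| $x_A,\ P_A$ | Restriction and marginal to $A$ |
| $\mathcal C_A(x)$ | The distribution $\bigotimes_{i\in A}\mathcal C^i_{x_i}$ |
| $\langle D,\rho\rangle$ | $\sum_o D(o)\rho(o)$, for a signed measure $\rho$ |
| $\mathsf{Er}(\beta)$ | $\mathbb E_T\,\mathrm{tv}(P^0_{\bar T},P^1_{\bar T})$, where $T$ contains each index independently with probability $\beta$ |
| $c_0$ | The absolute constant of Lemma 1 |

The quantity $\mathsf{Er}(\beta)$ is the optimal advantage when all the channels are erasure channels.

## III. Every Sharing Scheme Amplifies Bayes Security

**Theorem 1.** *Let $P^0,P^1$ be any $k$-sharing. Let $d\ge1$ be an integer, $m=k+d-1$, and $\beta,\varepsilon\in(0,1)$. Suppose that $\beta^*_{t'}(\mathcal C^i)\ge\beta$ for all $i$, where*
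$$t'=c_0\,t\left(\frac{m(4m)^d}{\beta\varepsilon}\right)^{2}.$$
*Then*
$$\mathsf{Adv}_t\ \le\ \sqrt2\left(\frac{16\,d\,m^2}{\beta n}\right)^{d/2}+\varepsilon .$$

**Corollary 1.** *Fix $\alpha>0$ and let $n\le\mathrm{poly}(\lambda)$. If the channels are computationally $\beta$-secure and*
$$\beta n\ \ge\ (k+\log\lambda)^{2+\alpha}\log\lambda ,$$
*then every $k$-sharing gives a secure system.*

For $n$-out-of-$n$ schemes, $\log^4\lambda/\beta$ shares therefore suffice. For $\beta\le 1/2$, even erasure channels require $\omega(\log\lambda)/\beta$ shares.

The proof has three steps.

1. **Plant.** Choose a small random hiding set $T$. Resample the shares in $T$ to obtain a sharing $x'$ of the other bit. For $i\in T$, condition $o_i$ on the hardcore event of the pair $(x_i,x_i')$. The resulting outputs hide $b$, but they have the wrong distribution.
2. **Correct.** Expand the error into terms that each involve a subset $J\subseteq T$. If $T\setminus J$ is still hiding, the factor on $J$ depends neither on $b$ nor on the shares in $T\setminus J$. We can therefore plant again inside $T\setminus J$.
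3. **Average.** After repeated corrections, every remaining term involves at least $d$ coordinates. Terms on different sets are orthogonal, so averaging over $T$ makes their sum small.

**Discussion.** The argument never replaces a channel by a statistically secure one. It only takes linear combinations of pairwise hardcore distributions. This is why the length of the shares plays no role.

The hypothesis on the channel is also necessary.

**Corollary 2.** *For a channel $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is computationally $1/p$-secure for some polynomial $p$.*
2. *For some polynomial $n\geq2$, every $1$-sharing sent through $n$ copies of $\mathcal C$ is secure.*

It matters that the metric compares all *pairs* of inputs. Consider the channel that reveals the first bit of its input. Every row is within distance $1/2$ of a uniform bit, so it has a nontrivial simulation guarantee. Yet it breaks XOR sharing for every $n$. Its Bayes security is $0$, as Corollary 2 would suggest.

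## IV. Computational Bayes Security under Composition

We now give two settings in which weak channels come closer to erasure channels.

### A. Independent shares

**Theorem 2.** *Let $P^0,P^1$ be an independent $k$-sharing, and let $\beta,\varepsilon\in(0,1)$. Suppose that $\beta^*_{t'}(\mathcal C^i)\ge\beta$ for all $i$, where $t'=c_0\,t\,(n/(\beta\varepsilon))^2$. Then*
$$\mathsf{Adv}_t\ \le\ 3\cdot2^k e^{-\beta n/36}+\varepsilon .$$
*In particular, $\mathsf{Adv}_t\le3e^{-\beta n/72}+\varepsilon$ when $k\le\beta n/50$.*

Both orders are optimal. Shamir sharing through erasure channels has advantage $\Pr[\mathrm{Bin}(n,\beta)<k]$. This is at least $1/2$ when $k\ge2\beta n$, and at least $e^{-2\beta n}$ when $\beta\le1/2$.

The proof plants on a set of size about $\beta n/8$. Independence lets us cancel the resulting bias in advance, by tilting the other outputs in the opposite direction.

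### B. Arbitrary correlations

The next result assumes nothing about $P^0$ and $P^1$.

**Theorem 3.** *For every $n$ and all $\beta,\varepsilon\in(0,1)$ there is a constant $K$ with the following property. If $\beta^*_{Kt}(\mathcal C^i)\ge\beta$ for all $i$, then for all $P^0,P^1$,*
$$\mathsf{Adv}_t\ \le\ \mathsf{Er}(\beta)+\varepsilon .$$
*The constant does not depend on $t$ or on the input and output spaces.*

Erasure channels show that $\mathsf{Er}(\beta)$ cannot be lowered. The statistical proof of this rule, written in terms of tests, takes a minimum over all inputs of a channel. A small circuit cannot compute that minimum. We instead minimize over a ball of random radius in a sparse graph of sharings, and show that the result barely depends on the center of the ball.

## V. Relation with Other Notions

### A. Contraction coefficients

The quantity $1-\beta^*_\infty$ is Dobrushin's coefficient. The following rule is implicit in the proof of [2, Theorem 8].

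**Proposition 1.** *If $\beta^*_\infty(\mathcal C^i)\ge\beta$ for all $i$, then $\mathsf{Adv}_\infty\le\mathsf{Er}(\beta)$.*

Theorem 3 is its computational counterpart.

### B. Hardcore lemmas

We use the hardcore lemma for indistinguishability of Maurer and Tessaro [5], which builds on [3], [4]. It extends Proposition 1 directly to channels with two inputs. Tight bounds for product distributions appear in [9], [10]. For larger input spaces, a reference input gives the following baseline, for which we claim no novelty.

**Proposition 2.** *If $\beta>1/2$ and the channels are as in Theorem 2, then $\mathsf{Adv}_t\le\mathsf{Er}(2\beta-1)+\varepsilon$ for all $P^0,P^1$.*

The first-bit channel of Section III shows that closeness to a reference distribution alone cannot give more at $\beta\le1/2$.

### C. Combiners and leakage resilience

General product theorems for combiners, both statistical [6], [8] and computational [7], have bounds such as $2^{n-1}\delta^n$ for individual advantage $\delta$. These too require $\delta<1/2$. They apply to interactive systems, which our results do not cover.

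Secret sharing is also the main tool for amplifying functional encryption [19] and non-interactive zero knowledge [11], [12]. Applebaum and Kachlon [12] reach inverse-polynomial security levels by constructing leakage-resilient schemes. Their hypothesis is simulation-based. Theorem 1 shows that under the pairwise hypothesis no such construction is needed.

Recent work of Applebaum, Bitansky and Geier [13] treats robust combiners as amplifiers, with an application to constant error. We know it only in outline and have not compared its exact bounds with ours.

**Table II: Bounds for shares of arbitrary length**

| Result | Security level | Sharing | Loss in circuit size |
|---|---|---|---|
| Proposition 2 | $\beta>1/2$ | arbitrary | polynomial |
| Corollary 1 | $\beta\ge1/\mathrm{poly}$ | any, $k$ up to about $\sqrt{\beta n}$ | polynomial |
| Theorem 2 | $\beta\ge1/\mathrm{poly}$ | independent, $k\le\beta n/50$ | polynomial |
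| Theorem 3 | any constant | arbitrary, fixed $n$ | constant for fixed $\varepsilon$ |

## VI. Case Studies

### A. Secure computation in which every party leaks

Let $n$ servers run the passive GMW protocol [18] with ideal oblivious transfer, on secret-shared inputs and with secret-shared outputs. The joint view of any $n-1$ servers does not depend on the inputs, so the views form a $1$-sharing. They are long, and they are not independent, because each message occurs in two views.

Suppose that after the protocol each server's entire view passes through its own leakage channel. By Corollary 1, computational Bayes security $\log^4\lambda/n$ per server keeps the inputs secret. The protocol is unchanged, and the leakage may determine every view information-theoretically.

### B. Masking and Shamir sharing

Additive sharing in any finite group is an independent $1$-sharing. Shamir sharing of degree $n-k$ over any field is an independent $k$-sharing. In characteristic two, such schemes can be broken by one leaked bit per share [15], [16], so no argument based on their leakage resilience applies. Theorem 2 nevertheless covers them, with a reduction whose cost is independent of the size of the field.

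## VII. Discussion and Conclusions

The computational security of the two most vulnerable inputs of a channel decides whether all sharing schemes amplify it. It also determines, up to logarithmic factors, how many shares are needed.

**Limitations.** Our reductions are non-uniform, and Theorems 1 and 2 assume perfectly hiding sets. We do not prove the full erasure rule for polynomially many channels. For arbitrary schemes and $\beta\le1/2$, the range of $k$ between about $\sqrt{\beta n}$ and $\beta n$ remains open. The constant in Theorem 3 is a tower of exponentials of height $O(n)$.

**Further extensions.** The main remaining question is whether $\mathsf{Adv}_t\le\mathsf{Er}(0.99\beta)+\varepsilon$ always holds with polynomial loss. Interactive channels are a second natural target.

## References

[1] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, C. Troncoso. Bayes security: A not so average metric. arXiv:2011.03396.

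[2] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

[3] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.

[4] T. Holenstein. Key agreement from weak bit agreement. STOC 2005.

[5] U. Maurer, S. Tessaro. A hardcore lemma for computational indistinguishability. TCC 2010.

[6] U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. CRYPTO 2007.

[7] U. Maurer, S. Tessaro. Computational indistinguishability amplification: Tight product theorems for system composition. CRYPTO 2009.

[8] D. Lanzenberger, U. Maurer. Coupling of random systems. TCC 2020.

[9] S. Halevi, T. Rabin. Degradation and amplification of computational hardness. TCC 2008.

[10] N. Geier. A tight computational indistinguishability bound for product distributions. TCC 2022.

[11] N. Bitansky, N. Geier. Amplification of non-interactive zero knowledge, revisited. CRYPTO 2024.

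[12] B. Applebaum, E. Kachlon. NIZK amplification via leakage-resilient secure computation. CRYPTO 2025.

[13] B. Applebaum, N. Bitansky, N. Geier. Security amplification via robust indistinguishability combiners. 2026.

[14] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[15] V. Guruswami, M. Wootters. Repairing Reed–Solomon codes. STOC 2016.

[16] F. Benhamouda, A. Degwekar, Y. Ishai, T. Rabin. On the local leakage resilience of linear secret sharing schemes. CRYPTO 2018.

[17] B. Efron, C. Stein. The jackknife estimate of variance. Annals of Statistics, 1981.

[18] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[19] A. Jain, A. Korb, N. Manohar, A. Sahai. Amplifying the security of functional encryption, unconditionally. CRYPTO 2020.

## Appendix

### A. Pairwise hardcore distributions

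The first lemma is known [5]. We include a proof to fix the parameters.

**Lemma 1.** *There is an absolute constant $c_0$ such that the following holds for $\beta,\xi\in(0,1)$. If $\mathsf{Adv}_{t'}(U,V)\le1-\beta$ for $t'=c_0t/(\beta\xi)^2$, then there are distributions $U'\le U/\beta$ and $V'\le V/\beta$ with $\mathsf{Adv}_t(U',V')\le\xi$.*

*Proof.* Call $(U',V')$ admissible if it satisfies the two pointwise bounds. Suppose the claim fails. By the minimax theorem, some convex combination $f$ of size-$t$ circuits has $\mathbb E_{U'}f-\mathbb E_{V'}f\ge\xi$ for all admissible pairs.

Let $\hat f$ be the mean of $N=\lceil4/(\beta\xi)^2\rceil$ circuits sampled from this combination. At each point, $\mathbb E|\hat f-f|\le\beta\xi/4$. Fix a sample with $\mathbb E_U|\hat f-f|+\mathbb E_V|\hat f-f|\le\beta\xi/2$. Then $\mathbb E_{U'}\hat f-\mathbb E_{V'}\hat f\ge\xi/2$ for all admissible pairs.

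Every Boolean function of $\hat f$ is a symmetric function of $N$ circuits, so it has size $O(Nt)\le t'$. The laws of $\hat f$ under $U$ and $V$ are therefore within total variation $1-\beta$. Hence both dominate $\beta w$ for some distribution $w$.

Draw a value from $w$, and then draw from $U$, respectively $V$, conditioned on $\hat f$ taking that value. This gives an admissible pair with equal means of $\hat f$, a contradiction. ∎

Apply the lemma once to each unordered pair of distinct inputs of each channel. We obtain distributions satisfying
$$H^i_{aa'}\le\mathcal C^i_a/\beta,\qquad \mathsf{Adv}_t(H^i_{aa'},H^i_{a'a})\le\xi .$$
We also set $H^i_{aa}=\mathcal C^i_a$.

Let $A$ be hiding and let $x$ be in the support of $P^b$. An *$A$-partner* of $x$ is a sample $x'$ from $P^{1-b}$ conditioned on $x'_{\bar A}=x_{\bar A}$. Averaging over this partner, define
$$M^b_A(x)=\mathbb E_{x'}\bigotimes_{i\in A}H^i_{x_ix'_i}.$$
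Fix a circuit $D$ of size $t$. For a family $\sigma^b(x)$ of signed measures on the outputs, put
$$\Lambda(\sigma)=\mathbb E_{x\sim P^0}\langle D,\sigma^0(x)\rangle-\mathbb E_{x\sim P^1}\langle D,\sigma^1(x)\rangle .$$
The map $\Lambda$ is linear, and our task is to bound $|\Lambda(\mathcal C_{[n]})|$.

**Lemma 2.** *Let $A$ be hiding. Let $\rho$ be a signed measure on the outputs in $\bar A$ that depends only on $x_{\bar A}$, and not on $b$. Then*
$$|\Lambda(M_A\otimes\rho)|\le|A|\,\xi\,\max\|\rho\|_1 .$$

*Proof.* Draw the shares in $\bar A$ from their common marginal. Complete them independently to $y\sim P^0$ and $z\sim P^1$. Each of $y,z$ is an $A$-partner of the other, so
$$\Lambda(M_A\otimes\rho)=\mathbb E\Big\langle D,\Big(\bigotimes_{i\in A}H^i_{y_iz_i}-\bigotimes_{i\in A}H^i_{z_iy_i}\Big)\otimes\rho(y_{\bar A})\Big\rangle .$$
Fix $y$, $z$ and the outputs in $\bar A$, and change the factors one at a time. Once all the other outputs are fixed, $D$ is a circuit of size $t$ in the remaining output. Each change thus costs at most $\xi$. Summing against $|\rho|$ gives the bound. ∎

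We also use three facts about the space $L_2(\mathcal C_{[n]}(x))$, for fixed $x$.

- **(F1)** The density $h_i$ of $H^i_{x_ia}$ with respect to $\mathcal C^i_{x_i}$ has mean $1$ and lies in $[0,1/\beta]$. Hence any mixture of products $\prod_{i\in J}(h_i-1)$ has norm at most $\beta^{-|J|/2}$.
- **(F2)** Such mixtures are orthogonal for different sets $J$. To see this, integrate a coordinate in the symmetric difference. This is the orthogonality of the Hoeffding–Efron–Stein decomposition [17].
- **(F3)** If a signed measure $\sigma$ has total mass zero and density $\phi$, then $|\langle D,\sigma\rangle|\le\frac12\|\phi\|_1\le\frac12\|\phi\|_2$.

### B. Proofs of Section III

**Proof of Theorem 1.** Put $\theta=m^2/(\beta n)$. We may assume $16d\theta<1$, since otherwise the bound is trivial. Then $m\le n$ and $e\theta<1/2$. Take $\xi=\varepsilon/(m(4m)^d)$ in Lemma 1.

*The expansion.* For $|A|\ge k$ and $J\subseteq A$, define
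$$\Delta^b_{A,J}(x)=\mathbb E_{x'}\bigotimes_{i\in J}\big(H^i_{x_ix'_i}-\mathcal C^i_{x_i}\big),$$
where $x'$ is an $A$-partner of $x$. Its $L_1$ norm is at most $2^{|J|}$. Expanding the product that defines $M_A$ gives
$$\mathcal C_A=M_A-\sum_{\emptyset\ne J\subseteq A}\Delta_{A,J}\otimes\mathcal C_{A\setminus J}.\tag{1}$$

The key property is the following.

> **(∗)** If $|A\setminus J|\ge k$, then $\Delta^b_{A,J}(x)$ depends only on $x_{\bar A\cup J}$, and not on $b$.

Indeed, $\Delta^b_{A,J}(x)$ is determined by $x_J$ and by the conditional law of $x'_J$ given $x_{\bar A}$. That law is the same under $P^0$ and $P^1$, because they agree on $\bar A\cup J$.

Fix $T\subseteq[n]$ of size $m$. A *chain* is a sequence $\mathbf J=(J_1,\dots,J_r)$, with $r\ge0$, of disjoint nonempty subsets of $T$ such that $|J_1|+\dots+|J_{r-1}|<d$. It is *short* if its total size is less than $d$, and *long* otherwise. Write
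$$A_j=T\setminus(J_1\cup\dots\cup J_j),\qquad \Delta_{\mathbf J}=\bigotimes_{j=1}^r\Delta_{A_{j-1},J_j}.$$
For a short chain, $|A_r|\ge m-d+1=k$.

Apply (1) to $\mathcal C_T$, and apply it again to the factor $\mathcal C_{A_r}$ whenever the chain generated so far is short. This process terminates and gives the exact identity
$$\mathcal C_{[n]}=\underbrace{\sum_{\mathbf J\text{ short}}(-1)^rM_{A_r}\otimes\Delta_{\mathbf J}\otimes\mathcal C_{\bar T}}_{G_T}+\underbrace{\sum_{\mathbf J\text{ long}}(-1)^r\Delta_{\mathbf J}\otimes\mathcal C_{A_r\cup\bar T}}_{R_T}.\tag{2}$$

*Short chains.* A chain of total size $i$ can be specified by a list of $i$ elements and a set of cut positions. A set of size $q\geq 1$ therefore contains at most
$$\sum_{i<d}(2q)^i\le(2q)^d\tag{3}$$
short chains.

For a short chain, (∗) applies to every factor of $\Delta_{\mathbf J}$. Thus $\Delta_{\mathbf J}\otimes\mathcal C_{\bar T}$ depends only on the shares outside $A_r$, and not on $b$. Its norm is at most $2^d$. Lemma 2 gives
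$$|\Lambda(G_T)|\le(2m)^d\cdot m\xi\cdot2^d=\varepsilon.\tag{4}$$

*Long chains.* Fix $b$ and $x$. Group the terms of $R_T$ by the union $J$ of the chain. The density of $R_T$ with respect to $\mathcal C_{[n]}(x)$ is then $\sum_{|J|\ge d}\phi_{T,J}$, where $\phi_{T,J}=0$ unless $J\subseteq T$.

Up to sign, each chain with union $J$ contributes a mixture of products $\prod_{i\in J}(h_i-1)$. A long chain is determined by its union and its short prefix $(J_1,\dots,J_{r-1})$. By (3) and (F1), for $|J|=j$,
$$\|\phi_{T,J}\|_2\le(2j)^d\beta^{-j/2}.$$

Now choose $T$ uniformly among the sets of size $m$. We have $\Pr[J\subseteq T]\le(m/n)^j$ and $\sum_{|J|=j}\Pr[J\subseteq T]=\binom mj$. By (F2),
$$\Big\|\sum_J\mathbb E_T\,\phi_{T,J}\Big\|_2^2\le\sum_{j\ge d}(2j)^{2d}\beta^{-j}\sum_{|J|=j}\Pr[J\subseteq T]^2\le\sum_{j\ge d}\frac{(2j)^{2d}}{j!}\theta^j .$$
For $j\ge d$ we have $j^{2d}\le(2d/e)^{2d}e^j$ and $j!\ge(d/e)^d$. The last sum is therefore at most
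$$\Big(\frac{16d}{e}\Big)^d\sum_{j\ge d}(e\theta)^j\le2(16d\theta)^d .$$

The measure $\mathbb E_TR_T$ has total mass zero. Applying (F3) for both values of $b$ gives
$$|\Lambda(\mathbb E_TR_T)|\le\sqrt2\,(16d\theta)^{d/2}.$$
Averaging (2) over $T$ and using (4) completes the proof. ∎

**Proof of Corollary 1.** Fix a constant $c>0$. Put $q=k+\log\lambda$, $d=\lceil c\log\lambda/\log q\rceil$ and $\varepsilon=\lambda^{-c}$.

Since $d=o(\log\lambda)$, for large $\lambda$ we have $m\le q$ and $16d\le\log\lambda$. Hence $16dm^2/(\beta n)\le q^{-\alpha}$. Also $(4m)^d\le q^{2d}\le q^2\lambda^{2c}$, and both $q$ and $1/\beta$ are at most $n$. Thus $t'$ is polynomial whenever $t$ is.

Theorem 1 gives $\mathsf{Adv}_t\le\sqrt2\lambda^{-c\alpha/2}+\lambda^{-c}$, and $c$ was arbitrary. ∎

**Proof of Corollary 2.** Statement 1 implies statement 2 by Corollary 1.

Conversely, suppose that statement 1 fails, and fix a polynomial $n\ge2$. For infinitely many $\lambda$ there are inputs $a,a'$ and a polynomial-size test between them whose two error probabilities sum to less than $1/(2n)$.

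Share $b$ as $n$ random bits with parity $b$, and encode the bits by $a$ and $a'$. Given $b$, each bit is uniform, so the test misreads it with probability less than $1/(4n)$. The parity of the $n$ answers is correct with probability more than $3/4$. The advantage exceeds $1/2$. ∎

### C. Proof of Theorem 2

Let $\mu=\bigotimes\mu_i$ be the product distribution in the definition of independence. Take $\xi=\varepsilon/n$ and $\gamma=\beta/8$. Define
$$\bar H^i_a=\mathbb E_{a'\sim\mu_i}H^i_{aa'},\qquad L^i_a=\frac{\mathcal C^i_a-\gamma\bar H^i_a}{1-\gamma}.$$
Each $L^i_a$ is a distribution, since $\gamma\le\beta$. We write $\bar H_A$ and $L_A$ for the products over $i\in A$ at the inputs $x_i$.

Let $T$ contain each index independently with probability $\gamma$. Then $\mathcal C_{[n]}=\mathbb E_T[\bar H_T\otimes L_{\bar T}]$. We split this as $G+Z-R$, where
$$G=\mathbb E_T[\mathbf 1_{|T|\ge k}\,M_T\otimes L_{\bar T}],\qquad Z=\mathbb E_T[\mathbf 1_{|T|<k}\,\bar H_T\otimes L_{\bar T}],$$
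$$R=\mathbb E_T[\mathbf 1_{|T|\ge k}\,(M_T-\bar H_T)\otimes L_{\bar T}].$$

Lemma 2 gives $|\Lambda(G)|\le\varepsilon$.

For any $J$, Markov's inequality applied to $2^{-|T\setminus J|}$ gives
$$\Pr[\,|T\setminus J|<k\,]\le2^k(1-\gamma/2)^{n-|J|}.\tag{5}$$
The measure $Z$ is nonnegative and has mass $\Pr[|T|<k]$. Hence $|\Lambda(Z)|\le2^ke^{-\beta n/16}$.

To bound $R$, fix $b$ and $x$. Let $h_i$ and $\bar h_i$ be the densities of $H^i_{x_ix'_i}$ and $\bar H^i_{x_i}$. The density of $L^i_{x_i}$ is $1-\frac\gamma{1-\gamma}(\bar h_i-1)$. Expanding the products, the density of $R$ is $\sum_J\psi_J$, where
$$\psi_J=\mathbb E_T\Big[\mathbf 1_{|T|\ge k}\Big(\mathbb E_{x'}\!\!\prod_{i\in J\cap T}\!(h_i-1)-\!\!\prod_{i\in J\cap T}\!(\bar h_i-1)\Big)\prod_{i\in J\setminus T}\frac{-\gamma(\bar h_i-1)}{1-\gamma}\Big].$$

If $|T\setminus J|\ge k$, then $P^{1-b}$ agrees with $\mu$ on $\bar T\cup J$. In that case the $T$-partner satisfies $x'_{J\cap T}\sim\mu_{J\cap T}$, and the inner difference vanishes.

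The sets $T\cap J$ and $T\setminus J$ are independent, and $\mathbb E(\frac\gamma{1-\gamma})^{|J\setminus T|}=(2\gamma)^{|J|}$. By (F1),
$$\|\psi_J\|_2\le2\,\big(2\gamma/\sqrt\beta\big)^{|J|}\Pr[\,|T\setminus J|<k\,].$$
By (F2) and (5),
$$\Big\|\sum_J\psi_J\Big\|_2^2\le4^{k+1}\Big(\frac{4\gamma^2}\beta+\big(1-\tfrac\gamma2\big)^2\Big)^n=4^{k+1}\Big(1-\frac\beta{16}+\frac{\beta^2}{256}\Big)^n\le4^{k+1}e^{-\beta n/18}.$$

Since $R$ has mass zero, (F3) gives $|\Lambda(R)|\le2^{k+1}e^{-\beta n/36}$. Adding the three bounds proves the first claim. The second follows from $1/36-(\ln2)/50\ge1/72$. ∎

### D. Proof of Theorem 3

Fix a circuit $D$ of size $t$, and let $F(x)=\langle D,\mathcal C_{[n]}(x)\rangle$. Put $\xi=\varepsilon/(8n)$ and $\kappa=2/(\beta(1-\beta))$. Choose integers $R_n,R_{n-1},\dots,R_1$, in this order, so that
$$\frac{2\kappa^n}{R_i}\prod_{j>i}2^{n(R_j+1)}\le\frac\varepsilon{2n}.\tag{6}$$
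Let $W=\max_i2^{n(R_i+1)}$.

*Step 1: a local erasure adversary.* Fix nonempty sets $B_i\subseteq\mathbb S_i$ of size at most $W$. For each string $e=(e_1,\dots,e_i)$ with $e_j\in B_j\cup\{\bot\}$, we define a $[0,1]$-valued function $f_e$ of $(o_{i+1},\dots,o_n)$.

Start with $f_\emptyset=D$. For $e$ of length $i-1$ and $a\in\mathbb S_i$, put $g_{e,a}=\mathbb E_{o_i\sim\mathcal C^i_a}f_e(o_i,\cdot)$. Then define, for $a\in B_i$,
$$f_{e\bot}=\min\Big\{1,\ \frac1\beta\min_{a'\in B_i}g_{e,a'}\Big\},\qquad f_{ea}=\min\Big\{1,\ \frac{g_{e,a}-\beta f_{e\bot}}{1-\beta}\Big\}.$$

Each $f_e$ is built from $D$ in at most $n$ rounds. A round takes at most $W$ averages and applies a Lipschitz function to them. Replace each average by an empirical mean of independent samples. By induction, $f_e$ has a randomized $[0,1]$-valued estimator with expected absolute error at most $\xi$ at every input. The estimator calls $D$ at most $K_0(n,\beta,W,\xi)$ times, completing its input with random prefixes that do not depend on that input.

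Compare the estimate with a uniform threshold in $[0,1]$. Once the randomness is fixed, this is a circuit of size at most $K_0t+O(2^{K_0})\le Kt$, which defines $K$. The hypothesis on $\mathcal C^i$ now gives, pointwise,
$$|g_{e,a}-g_{e,a'}|\le1-\beta+2\xi .$$

For $a\in B_i$ it follows that $0\le g_{e,a}-\beta f_{e\bot}\le1-\beta+2\xi$. When $f_{e\bot}=1$, the upper bound uses only $g_{e,a}\le1$. Hence
$$|g_{e,a}-\beta f_{e\bot}-(1-\beta)f_{ea}|\le2\xi .$$

Let $e(x,T)$ be $x$ with the coordinates in $T$ replaced by $\bot$, where $T$ is as in the definition of $\mathsf{Er}(\beta)$. Applying the last bound at each coordinate gives
$$\big|F(x)-\mathbb E_Tf_{e(x,T)}\big|\le2n\xi\qquad\text{for all }x\in B_1\times\dots\times B_n.\tag{7}$$

*Step 2: dependence on the sets.* Run the construction twice, with choices that differ only in $B_i$. Let $e$ be a string of length $n$ that is allowed in both runs. Let $u,u'$ be the two versions of $f_{e_1\dots e_{i-1}\bot}$.

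After round $i$, the two functions indexed by the prefix of $e$ differ by at most $\kappa|u-u'|$. In each later round $j$, the new difference is at most $\kappa$ times the sum, over $a\in B_j$, of the $\mathcal C^j_a$-average of the previous difference. Therefore
$$|f_e-f'_e|\le\kappa^n\sum_{y\in B_{i+1}\times\dots\times B_n}\mathbb E_{\mathcal C_{\{i+1,\dots,n\}}(y)}|u-u'|.\tag{8}$$
Moreover, enlarging $B_i$ can only decrease $u$.

*Step 3: choosing the sets.* By continuity, we may assume that $P^0$ and $P^1$ have rational entries. Represent them as uniform distributions on disjoint sets $\Omega^0,\Omega^1$ of equal size, whose elements $\omega$ carry labels $x(\omega)$.

For each $T\subseteq[n]$, choose a maximum matching between $\Omega^0$ and $\Omega^1$ in which matched labels agree outside $T$. It leaves a fraction $\mathrm{tv}(P^0_{\bar T},P^1_{\bar T})$ of each side unmatched. The union of these matchings is a graph of degree at most $2^n$.

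Let $B_i(\omega,r)$ be the set of $i$-th coordinates of the labels within distance $r$ of $\omega$. It contains $x_i(\omega)$ and has size at most $2^{n(r+1)}$. Draw independent radii $r_i$ uniformly from $\{1,\dots,R_i\}$. Let $v(\omega,T)\in[0,1]$ be the number $f_{e(x(\omega),T)}$ computed with the sets $B_i(\omega,r_i)$.

Suppose that $\omega$ and $\omega'$ are matched for $T$. Their strings $e$ coincide, so $v(\omega,T)$ and $v(\omega',T)$ differ only through the sets. Replace $B_i(\omega,r_i)$ by $B_i(\omega',r_i)$ for one index at a time. Both sets lie between $B_i(\omega,r_i-1)$ and $B_i(\omega,r_i+1)$.

Fix the other radii, and let $u_r$ be the function $u$ of Step 2 for the set $B_i(\omega,r)$. By monotonicity,
$$|u-u'|\le u_{r_i-1}-u_{r_i+1}.$$
The average of the right side over $r_i$ telescopes, and is at most $2/R_i$ pointwise. By (8) and (6), summing over $i$ gives
$$\mathbb E_r\,|v(\omega,T)-v(\omega',T)|\le\varepsilon/2 .$$

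*Step 4: conclusion.* By (7),
$$\mathbb E_{P^0}F-\mathbb E_{P^1}F\le4n\xi+\mathbb E_{T,r}\big[\mathbb E_{\Omega^0}v(\omega,T)-\mathbb E_{\Omega^1}v(\omega,T)\big].$$
For each $T$, the matched pairs contribute at most $\varepsilon/2$, and the unmatched elements contribute at most $\mathrm{tv}(P^0_{\bar T},P^1_{\bar T})$. The right side is thus at most $\mathsf{Er}(\beta)+\varepsilon$. Negating $D$ gives the bound on the absolute value. ∎

### E. Proofs of Section V

**Proof of Proposition 1.** Let $v$ be a signed measure on the inputs of a $\beta$-secure channel $\mathcal C$. Pair as much positive mass of $v$ as possible with negative mass. Since $\|\mathcal C_a-\mathcal C_{a'}\|_1\le2(1-\beta)$,
$$\|v\mathcal C\|_1\le\beta\Big|\sum_av_a\Big|+(1-\beta)\|v\|_1 .$$
The right side is the norm of the image of $v$ under the erasure channel.

Start from $P^0-P^1$, and apply this inequality to coordinate $i$ for each value of the other outputs. It shows that replacing $\mathcal C^i$ by the erasure channel does not decrease the $L_1$ norm of the output. Repeat for all $i$. ∎

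**Proof of Proposition 2.** Take $\xi=\varepsilon/n$. For each channel fix an input $a_0$, and define
$$\mathcal C'_a=\mathcal C_a-\beta H_{aa_0}+\beta H_{a_0a}.$$
This is a distribution, and $\mathsf{Adv}_t(\mathcal C_a,\mathcal C'_a)\le\beta\xi$. Both $\mathcal C'_a$ and $\mathcal C_{a_0}$ dominate $\beta H_{a_0a}$, so they are within total variation $1-\beta$. By the triangle inequality, $\beta^*_\infty(\mathcal C')\ge2\beta-1$.

Proposition 1 and a hybrid argument for each value of $b$ give $\mathsf{Adv}_t\le\mathsf{Er}(2\beta-1)+2n\xi$. Taking $c_0$ four times larger than Lemma 1 requires lets us halve $\xi$, which gives the stated bound. ∎
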